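\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\eps{\varepsilon}
\newcommand\teps{{\tilde\varepsilon}}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\I{\mathbb I}
\renewcommand\P{\mathbb P}
\newcommand\one{\mathbf 1}
\newcommand\sign{\operatorname{sign}}
\newcommand\tr{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{otheorem}{Theorem - O}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Dimension-free convergence radius of ITKM algorithms\\ for dictionary learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that iterative thresholding and $K$ signal means (ITKsM) recovers an incoherent dictionary of $K$ atoms in $\R^d$ from every initialisation within a radius that is inversely proportional to the dynamic range of the signals and independent of the dimension. This radius is optimal up to a constant. For constant redundancy, dynamic range and signal to noise ratio, and Gaussian noise, two iterations on $O(K\teps^{-2})$ signals reach the error $\teps$ at all sparsity levels $\log^2K\le S\lesssim d/\log(1/\teps)$. This removes the $\log K$ factors from the known radius, sparsity level and sample size. For the variant with residual means (ITKrM) we enlarge the radius from $1/\sqrt S$ to $\sqrt{\log(eK/S)/\log K}$, with no further condition on the initialisation.
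\end{abstract}

\section{Introduction}\label{sec:intro}

In dictionary learning one observes signals $y_1,\dots,y_N\in\R^d$ and looks for a matrix $\Phi=(\phi_1,\dots,\phi_K)$ of unit norm atoms such that
\begin{align}
y_n\approx\Phi x_n\quad\mbox{with $S$-sparse coefficients } x_n .
\end{align}
If the signals come from a generating dictionary, it can be recovered from scratch, under suitable assumptions, by sum-of-squares or spectral methods, \cite{bks,nw}. A simple averaging scheme was recently shown to do so for orthonormal atoms and complete combinatorial data, \cite{iar}. In practice one mostly alternates between sparse approximation and a dictionary update. The basic questions for such an algorithm are how far from $\Phi$ it may start, how large $S$ may be, and how many signals it needs.

Agarwal et al., \cite{aga}, proved a convergence radius of order $1/S^2$ for a scheme based on $\ell_1$-minimisation. For schemes based on thresholding, Arora et al., \cite{agmm}, and Rambhatla et al., \cite{noodl}, obtained the radius $1/\log d$ for $S$ up to about $\sqrt d$. Our starting point is the analysis of two iterative thresholding and $K$ means algorithms by Schnass, \cite{sc15}. There ITKsM is shown to converge from distance $1/\sqrt{\log K}$ and ITKrM from distance $1/\sqrt{\max\{S,\log K\}}$, for $S\lesssim d/\log K$. An error $\teps$ is reached in $O(\log\teps^{-1})$ iterations with $O(K\log K\,\teps^{-2})$ signals each.

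Two later works are closest to ours. Pali and Schnass, \cite{ps}, showed that one iteration of ITKrM contracts up to distance $1/\sqrt{\log K}$ if the input $\Psi$ is incoherent and has small operator norm. It contracts from further away if in addition the diagonal of $\Psi^\star\Phi$ dominates the other entries by a factor $\log K$. They leave open whether the output inherits these properties. Ruetz and Schnass, \cite{rs}, proved convergence of the algorithms MOD and ODL under such a dominance condition, or from distance $1/\log K$ in both atom-wise and scaled operator norm.

The logarithms in these radii have a common origin. The proofs need thresholding to find the entire support of most signals, which costs a union bound over $K$ atoms. At a constant distance from $\Phi$ this approach is not available, since thresholding can then fail on almost every signal. Our main tool, Lemma~\ref{lem:key}, shows that nevertheless \emph{each single atom} is rarely misclassified. If the interference at any one atom is large with probability at most $\theta$, then each atom is misclassified with probability $O(\theta^{1/3})$, where the union bound gives $K\theta$.

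With this tool we improve the radius, the sparsity level, the batch size and the number of iterations in the main theorem of \cite{sc15}, for the same algorithm and the same signal model. We also show that the new radius has the optimal order. For ITKrM we remove the restriction to distances $1/\sqrt S$, which in \cite{sc15} was suspected to be unavoidable. Beyond $1/\sqrt S$ the algorithm need not contract by a fixed factor. However, in expectation no atom moves away from its target while the mean squared error decreases, and this is enough.

Section~\ref{sec:not} fixes notation. Sections~\ref{sec:s} and~\ref{sec:r} treat ITKsM and ITKrM, and Section~\ref{sec:disc} compares the results with earlier ones. The longer proofs and the probability estimates are in the appendices.

\section{Notations and Conventions}\label{sec:not}

We write $M^\star$, $\|M\|_{2,2}$ and $\|M\|_F$ for the transpose, operator norm and Frobenius norm of a matrix, $\I$ for the identity, $e_k$ for the standard basis vectors and $[K]=\{1,\dots,K\}$. The generating {\bf dictionary} $\Phi$ is a unit norm frame of $K\ge d$ atoms. Its {\bf coherence} is $\mu=\max_{j\ne k}|\ip{\phi_j}{\phi_k}|$ and its {\bf upper frame bound} is $B=\|\Phi\|_{2,2}^2\in[1,K]$. For $I\subseteq[K]$ the matrix $\Phi_I$ collects the atoms indexed by $I$, $P(\Phi_I)$ is the orthogonal projection onto their span, $Q(\Phi_I)=\I-P(\Phi_I)$ and $\delta_I=\|\Phi_I^\star\Phi_I-\I\|_{2,2}$.

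The {\bf distance} $d(\Psi,\Phi)$ is the minimum of $\max_k\|\psi_k-\phi_k\|_2$ over all permutations and sign changes of the atoms of $\Psi$. Initialisations are assumed to be arranged so that the minimum is attained. We decompose
\begin{align}
\psi_k=\alpha_k\phi_k+\omega_kz_k,\qquad z_k\perp\phi_k,\quad\|z_k\|_2=1,\quad\omega_k\ge0 .
\end{align}
If $\alpha_k\ge0$ then $\omega_k\le\|\psi_k-\phi_k\|_2\le\sqrt2\,\omega_k$. If $\psi_k=v/\|v\|_2$ for some $v$ with $\|v-\phi_k\|_2<1$, then
\begin{align}\label{normalise}
\alpha_k>0,\qquad\omega_k\le\|v-\phi_k\|_2,\qquad\|\psi_k-\phi_k\|_2\le2\|v-\phi_k\|_2 .
\end{align}

In all statements $c_0>0$ is a sufficiently small and $C_0$ a sufficiently large absolute constant. The letter $C$ stands for absolute constants that do not depend on $c_0,C_0$ and may change from line to line. The symbols $\lesssim$ and $\asymp$ hide constant factors. Finally, $\log^*t$ is the number of times the logarithm has to be applied to $t$ until the result is at most one.

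\section{Dictionary Learning via ITKsM}\label{sec:s}

Given a dictionary $\Psi$ and a signal $y$, thresholding selects the set $I^t$ of the $S$ indices with the largest $|\ip{\psi_k}{y}|$, breaking ties by any fixed rule. We record the outcome as
\[
h_k=\sign(\ip{\psi_k}{y})\cdot\one\{k\in I^t\},
\]
and write $I^t_n$ and $h_{n,k}$ for the signal $y_n$. The following algorithm is from \cite{sc14b,sc15}.

\begin{algorithm}[ITKsM one iteration]
Threshold each of the signals $y_1,\dots,y_N$ with the input dictionary $\Psi$. For every $k$ form
\[
\bar\psi_k=\frac1N\sum_ny_nh_{n,k}.
\]
Return the dictionary $\bar\Psi$ with atoms $\bar\psi_k/\|\bar\psi_k\|_2$.
\end{algorithm}

\subsection{Signal Model}

We work in the model of \cite{sc15}. The signals are independent copies of
\begin{align}\label{model}
y=\frac{\Phi x+r}{\sqrt{1+\|r\|_2^2}},\qquad x(k)=\sigma(k)\,c(p(k)),
\end{align}
where $c,p,\sigma,r$ are independent. The random sequence $c(1)\ge\dots\ge c(K)\ge0$ has unit Euclidean norm. The permutation $p$ and the signs $\sigma$ are uniformly distributed. The noise $r$ is centred and subgaussian with parameter $\rho$, meaning $\E e^{t\ip zr}\le e^{t^2\rho^2/2}$ for unit vectors $z$. We call it Gaussian if it is a Gaussian vector with any covariance, including $r=0$.

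We call $p(k)$ the rank of atom $k$. For a sparsity level $1\le S<K$ the generating support is $I=\{k:p(k)\le S\}$, and the oracle counterpart of $h_k$ is $h_k^o=\sigma(k)\one\{k\in I\}$. The coefficients have an absolute gap $\beta_S>0$ and a relative gap $\Delta_S>0$, that is, almost surely
\begin{align}
g:=c(S)-c(S+1)\ge\max\{\beta_S,\ \Delta_S\,c(1)\}.
\end{align}
For exactly sparse signals $1/\Delta_S$ bounds the dynamic range. Note that $\beta_S\le S^{-1/2}$, $\Delta_S\le1$ and $\|y\|_2\le\sqrt{B+1}$. Averaging over the signs gives $\E(\|y\|_2^2\mid p)=1$ and
\begin{align}\label{oracle}
\E(yh_k^o)=s\,\phi_k,\qquad s:=\frac{C_r\gamma_{1,S}}K,\qquad\gamma_{1,S}:=\E\sum_{k\le S}c(k),\qquad C_r:=\E\frac1{\sqrt{1+\|r\|_2^2}} .
\end{align}

We need three more quantities. First, $S_*\in[S,K]$ is any number such that $c(1)^2\ge1/S_*$ almost surely. One can always take $S_*=K$. For exactly sparse signals one can take $S_*=S$, and $S_*\le2S$ if the $S$ largest coefficients carry half of the energy. Second, the {\bf interference level} is
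\begin{align}\label{Gamma}
\Gamma:=\min\Big\{\frac{\mu^2}{\beta_S^2},\ \frac B{K\beta_S^2}+\frac\mu{\Delta_S}\Big\}+\frac{\rho^2}{\beta_S^2}.
\end{align}
Third, for $\Lambda\ge\Lambda_s:=eKB/(S\Delta_S)$ we define the {\bf radius}
\begin{align}\label{radius}
R(\Lambda):=c_0\,\Delta_S\sqrt{\frac{\log(eK/S_*)}{B_\Lambda\log\Lambda}},\qquad
B_\Lambda:=\begin{cases}1&\mbox{if }\mu\le\frac1{\log^2\Lambda}\mbox{ and }B\le\frac{K\beta_S^2}{\log\Lambda},\\ B&\mbox{otherwise.}\end{cases}
\end{align}
It satisfies $c_0\Lambda^{-2}\le R(\Lambda)\le c_0\Delta_S$.

For the O-notation versions of our results we use the {\bf standard setting}: the coefficients are exactly sparse, $K\ge2d$, $B=O(1)$, $\Delta_S\asymp1$, $\beta_S\asymp S^{-1/2}$ and $\mu^2,\rho^2=O(1/d)$. In this setting $K\asymp d$, $\gamma_{1,S}\asymp\sqrt S$, $C_r\asymp1$ and $\Gamma=O(S/d)$.

\subsection{Convergence analysis of ITKsM}

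\begin{theorem}\label{th:s}
Let the signals follow \eqref{model}, and put $\Lambda=\Lambda_s$ and $R=R(\Lambda_s)$. Fix $\delta\in(0,\frac12]$ and a target error $\teps\in(0,R]$ such that
\begin{align}\label{cond}
\Gamma\le\frac{c_0}{\log(\Lambda/\teps)}\qquad\mbox{and, unless the noise is Gaussian,}\qquad\rho^2\le\frac{c_0\beta_S^2}{\log K}.
\end{align}
Let each iteration use a fresh batch of
\begin{align}\label{Ns}
N\ge\frac{C_0K}{C_r^2\gamma_{1,S}^2\,\teps^2}\Big[S+\Big(1+\frac{SB}K+\teps\sqrt{SB}\Big)\log\frac K\delta\Big]
\end{align}
signals.
\begin{enumerate}
\item[(a)] If $d(\Psi,\Phi)\le\eps$ for some $\eps\in(0,R]$, then except with probability $\delta$ one iteration of ITKsM gives
\[
d(\bar\Psi,\Phi)\le\max\{\teps,\ R\,\Lambda^{-R/\eps}\}.
\]
\item[(b)] If $d(\Psi,\Phi)\le R$, then except with probability $T\delta$ the output after $T\ge\log^*(1/\teps)$ iterations is within distance $\teps$ of $\Phi$. If $K\ge2d$, this holds for every $T\ge2$.
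\end{enumerate}
\end{theorem}

We comment on the statement before proving it.

\emph{Radius.} Take exactly sparse coefficients with dynamic range at most $K/S$, and let $B=O(1)$ or $B_\Lambda=1$. Then $\log\Lambda\asymp\log(eK/S)$, and hence
\[
R\asymp\Delta_S .
\]
The radius in \cite[Theorem 3.2]{sc15} is of order $\Delta_S/\sqrt{B\log K}$.

\emph{Sparsity.} The same theorem needs $\max\{\mu^2,\rho^2\}\lesssim\beta_S^2/\log(K/\teps)$. In the first condition of \eqref{cond} the number of atoms enters the logarithm only through $K/S$. This allows $S$ to be proportional to $d$.

\emph{Generality.} Up to absolute constants, Theorem~\ref{th:s} contains \cite[Theorem 3.2]{sc15} for all parameters. The condition just quoted implies \eqref{cond}, because $\log(\Lambda/\teps)\le2\log(K/\teps)$. The choice $S_*=K$, $B_\Lambda=B$ in \eqref{radius} already gives the earlier radius. For $\teps$ below that radius, the bracket in \eqref{Ns} is at most $4S\log(K/\delta)$, which gives the earlier batch size.

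\emph{Supports are not recovered.} Let $\Phi=\I$, let the signals be noiseless with $S=\lfloor qK\rfloor$ coefficients of equal size, and group the indices into blocks of size $m+1\geq 3$. In each block replace one atom $e_j$ by the normalisation of $e_j+\frac2m\sum_ie_i$, where $i$ runs over the rest of the block. The resulting dictionary is within $2/\sqrt m$ of $\Phi$. Thresholding fails whenever in some block $j$ is inactive and all the others are active with equal signs. For fixed $q,m$ and $K\to\infty$ the probability of this tends to one. So the theorem covers initialisations for which almost no support is found.

\begin{otheorem}[\ref{th:s}]
Consider the standard setting with Gaussian noise and $\log^2K\le S\lesssim d/\log(1/\teps)$. From any dictionary within a sufficiently small constant distance of $\Phi$, two iterations of ITKsM on a total of $O(K\teps^{-2})$ signals reach the error $\teps$ with high probability.
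\end{otheorem}

\begin{proof}[Proof of Theorem~\ref{th:s}]
\emph{Step 1: one iteration.} As in \cite{sc15} we compare the update with its oracle version. Put $E=\max\{\teps,R\Lambda^{-R/\eps}\}$. Lemma~\ref{lem:ball} with $M=10$ shows that for every $k$
\begin{align}\label{eta}
\P(h_k\ne h_k^o)\le\eta:=\Lambda^{-10}E^2 .
\end{align}
This is the only property of $\Psi$ that we use.

Since $c(1)\ge K^{-1/2}$, we have $\gamma_{1,S}\ge S\max\{\beta_S,\Delta_SK^{-1/2}\}$. By \eqref{cond} we have $\rho^2\le\beta_S^2\le1/S$, so Jensen's inequality gives $C_r^{-2}\le1+d\rho^2\le\Lambda$. Together these imply
\begin{align}\label{scale}
\sqrt{B/K+\rho^2}\le\Lambda_s^2\,s .
\end{align}
For a unit vector $z$ we have $\E\ip zy^2\le B/K+\rho^2$. Hence \eqref{oracle} and the Cauchy--Schwarz inequality give
\begin{align}\label{bias}
\|\E\bar\psi_k-s\phi_k\|_2=\sup_{\|z\|_2=1}\E\big(\ip zy(h_k-h_k^o)\big)\le2\sqrt\eta\,\Lambda^2s\le sE/4 .
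\end{align}

To bound the fluctuations we use $h_k^2\le\one\{k\in I\}+\one\{h_k\ne h_k^o\}$. First,
\[
\E\|yh_k\|_2^2\le S/K+(B+1)\eta\le2S/K .
\]
Next let $z$ be a unit vector and $a=\Phi^\star z$, so that $\|a\|_\infty\le1$ and $\|a\|_2^2\le B$. Then
\[
\E\big(\ip zy^2\one\{k\in I\}\big)\le\frac1K+\frac SK\Big(\frac B{K-1}+\rho^2\Big)\le\frac2K\Big(1+\frac{SB}K\Big).
\]
By Khintchine's inequality and $c(1)^2\le1/(S\Delta_S^2)$,
\[
\E\ip zy^4\le C\,\E\Big(\sum_ja(j)^2x(j)^2\Big)^2+C\rho^4\le C\Big(\frac B{KS\Delta_S^2}+\frac{B^2}{K^2}+\frac1{S^2}\Big)\le\frac{C\Lambda^2}{K^2}.
\]
Thus $\E(\ip zy^2\one\{h_k\ne h_k^o\})\le C\sqrt\eta\,\Lambda/K\le C/K$. Theorem~\ref{th:tal} now shows that, except with probability $\delta/K$,
\[
\|\bar\psi_k-\E\bar\psi_k\|_2\le C\left(\sqrt{\frac S{KN}}+\sqrt{\frac{(1+SB/K)\log(K/\delta)}{KN}}+\frac{\sqrt B\log(K/\delta)}N\right)\le\frac{s\teps}4 .
\]
The last inequality follows from \eqref{Ns} and $C_r\gamma_{1,S}\le\sqrt S$. With \eqref{bias} and a union bound we get $\|\bar\psi_k/s-\phi_k\|_2\le E/2$ for all $k$, and \eqref{normalise} yields (a).

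\emph{Step 2: iterating.} Let $t_0=1$ and $t_{n+1}=\min\{R/\teps,\Lambda^{t_n}\}$. The batches are independent, so by (a) the error after $T$ iterations is at most $R/t_T$ except with probability $T\delta$. Since $\Lambda\ge e$, we have $t_T=R/\teps$ for $T\ge\log^*(1/\teps)$.

If $K\ge2d$, the Welch bound $\mu^2\ge\frac{K-d}{d(K-1)}\ge\frac1K$ and $B\ge1$ give $\Gamma\ge S/K$. Then \eqref{cond} forces $1/\teps\le e^{K/S}\le\Lambda^\Lambda$, so that $t_T=R/\teps$ for all $T\ge2$.
\end{proof}

The estimate \eqref{eta} also holds for many dictionaries far outside the ball.

\begin{corollary}\label{cor:far}
Let $\alpha\in(0,1]$ and $\nu\in(0,\frac1{100}]$, and let the assumptions of Theorem~\ref{th:s} hold with $\rho/\alpha$ in place of $\rho$. Then in part (b) the condition $d(\Psi,\Phi)\le R$ can be replaced by
\begin{align}\label{far}
\max_{j,k}\big|(\Psi^\star\Phi-\alpha\I)_{jk}\big|\le\nu\alpha\Delta_S\qquad\mbox{and}\qquad\nu\log\Lambda_s\le c_0\log\frac{c_0\nu\alpha^2\beta_S^2K}B .
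\end{align}
\end{corollary}

The proof is in Appendix~\ref{app:far}. In the standard setting, with $\alpha$ fixed and $K/S$ large enough, one can take $\nu=c_0/2$. The diagonal of the cross-Gram matrix then has to dominate by a constant factor only, where \cite{ps,rs} need a factor $\log K$. Unlike those results, we require the diagonal entries to be nearly equal.

Without such structure the radius cannot be of larger order than $\Delta_S$, however many signals are available.

\begin{proposition}\label{prop:lower}
Let $0<\Delta\le\frac14$, $2\le S\le c_0\Delta^2K/\log K$ and $\delta\in(0,\frac12]$. Let $\Phi=\I$, $r=0$, and let $c$ be proportional to $(1,\dots,1,\Delta,0,\dots,0)$ with $S$ non-zero entries, so that $\Delta_S=\Delta$ and $R(\Lambda_s)\asymp\Delta$. There is a dictionary $\Psi$ with $d(\Psi,\Phi)\le3\Delta$ and the following property. For every $T$ and every batch size $N\ge C_0\Delta^{-2}K\log K\log(K/\delta)$, except with probability $T\delta$, the outputs of the first $T$ iterations of ITKsM all have distance more than $\frac12$ from $\Phi$.
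\end{proposition}

The proof is in Appendix~\ref{app:lower}.

\section{Dictionary Learning via ITKrM}\label{sec:r}

The second algorithm of \cite{sc15} subtracts the contribution of the other selected atoms before averaging.

\begin{algorithm}[ITKrM one iteration]
Threshold each of the signals $y_1,\dots,y_N$ with the input dictionary $\Psi$. For every $k$ form
\[
\bar\psi_k=\frac1N\sum_n\big[Q(\Psi_{I^t_n})+P(\psi_k)\big]y_n\,h_{n,k}.
\]
Return the dictionary $\bar\Psi$ with atoms $\bar\psi_k/\|\bar\psi_k\|_2$.
\end{algorithm}

\subsection{Convergence analysis of ITKrM}

We assume that most supports are well conditioned in the generating dictionary,
\begin{align}\label{wellcond}
S\le\frac K{98B}\qquad\mbox{and}\qquad\P\Big(\delta_I>\frac14\ \Big|\ k\in I\Big)\le\frac1{48(B+1)}\quad\mbox{for all }k .
\end{align}
These conditions also underlie \cite[Theorem 4.2]{sc15}, where the second is derived from a coherence bound by means of \cite{tr08}. We assume nothing about the conditioning of $\Psi_I$.

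\begin{theorem}\label{th:r}
Let the signals follow \eqref{model}, assume \eqref{wellcond}, and put $\Lambda=eKB/\Delta_S$ and $R=R(\Lambda)$. Fix $\delta\in(0,\frac12]$ and a target error $0<\teps\le\min\{R,S^{-1/2}\}$ such that $\Gamma\le c_0/\log(\Lambda/\teps)$. Let each iteration use a fresh batch of
\begin{align}\label{Nr}
N\ge\frac{C_0K\max\{S,B\}}{C_r^2\gamma_{1,S}^2\,\teps^2}\log\frac K\delta
\end{align}
signals. If $\eps_0:=d(\Psi,\Phi)\le R/2$, then except with probability $T\delta$ the output after
\[
T\ge C_0\big(S\eps_0^2+\log(1/\teps)\big)
\]
iterations of ITKrM is within distance $\teps$ of $\Phi$.
\end{theorem}

The proof is in Appendix~\ref{app:r}. Its idea is that the expected oracle update lowers each $\omega_k^2$ by at least
\begin{align}\label{Dk}
D_k:=\E\big(\|Q(\Psi_I)\phi_k\|_2^2\mid k\in I\big)\ge0 .
\end{align}
At first we control only the sum of the $D_k$. This brings the mean squared error down to order $1/S$, and from then on every atom contracts geometrically.

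The requirement $\teps\le S^{-1/2}$ costs nothing in comparison with \cite[Theorem 4.2]{sc15}, which starts at distance $1/(32\sqrt S)$. That theorem allows smaller batches when noise and approximation error are small, and it can take over once this distance is reached.

\begin{otheorem}[\ref{th:r}]
Consider the standard setting with $S\lesssim d/\log(K/\teps)$ and $\teps\lesssim S^{-1/2}$. From any dictionary at distance $\eps_0\lesssim\sqrt{\log(eK/S)/\log K}$, ITKrM with batches of $O(K\log K\,\teps^{-2})$ signals reaches the error $\teps$ with high probability in $O(S\eps_0^2+\log(1/\teps))$ iterations. The radius is constant if $S\le K^{1-\gamma}$ for a fixed $\gamma>0$.
\end{otheorem}

The term $S\eps_0^2$ reflects the actual behaviour of the algorithm. It also explains why a proof by uniform contraction has to stop at $1/\sqrt S$.

\begin{proposition}\label{prop:slow}
Let $\Phi=\I$, $r=0$, $S\le\sqrt{K-1}$ and $c(1)=\dots=c(S)=S^{-1/2}$. For every $\eps_0\le\frac14$ there is a dictionary at distance $\eps_0$ from which ITKrM, with averages replaced by expectations, needs at least $3S\eps_0^2/16$ iterations to halve the error.
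\end{proposition}

The example is the quasi constant perturbation pointed out in \cite{sc15}; see Appendix~\ref{app:slow}.

\section{Discussion}\label{sec:disc}

We have shown that local convergence of ITKsM does not require support recovery, and that local convergence of ITKrM does not require uniform contraction. Table~\ref{tab} places the results among the earlier guarantees for algorithms based on thresholding. For ITKsM the total number of signals also drops, from $O(K\log K\,\teps^{-2}\log\teps^{-1})$ to $O(K\teps^{-2})$ once $S\ge\log^2K$. Some of the other works have strengths that we do not match, such as exact recovery from noiseless signals in \cite{noodl} and non-uniform supports in \cite{rs}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
&radius&sparsity&further conditions on $\Psi$\\ \hline
\cite{agmm,noodl}&$1/\log d$&$\sqrt d/\log d$&operator norm\\
MOD, ODL \cite{rs}&$1/\log K$&$d/\log K$&operator norm\\
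ITKsM \cite{sc15}&$1/\sqrt{\log K}$&$d/\log K$&none\\
ITKrM \cite{sc15}&$1/\sqrt S$&$d/\log K$&none\\
ITKrM, one step \cite{ps}&$1/\sqrt{\log K}$&$d/\log K$&operator norm, coherence\\ \hline
ITKsM, Theorem~\ref{th:s}&$1$&$d$&none\\
ITKrM, Theorem~\ref{th:r}&$\sqrt{\log(eK/S)/\log K}$&$d/\log K$&none
\end{tabular}
\caption{Orders of the convergence radius and the admissible sparsity in the standard setting with $S\ge\log K$. Linear sparsity refers to a fixed target error and Gaussian noise.}\label{tab}
\end{table}

Several questions remain. We have not optimised the constants, and the values that come out of the proofs are far from practical. For non-Gaussian noise a factor $\log K$ survives in the condition on the noise level, because Lemma~\ref{lem:key} splits the noise into two independent halves. Finally, we do not know whether ITKrM has a constant radius when $S=K^{1-o(1)}$. There a misclassified atom changes the residual of all selected atoms, so a bound for each single atom does not suffice.

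\appendix

\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:far}}\label{app:far}

Condition on $c$ and apply Lemma~\ref{lem:key} to $\alpha^{-1}\Psi^\star(\Phi x+r)$, with $H=\alpha^{-1}\Psi^\star\Phi-\I$. Every row $a$ of $H$ satisfies $\|a\|_\infty c(1)\le\nu g\le g/100$. It also satisfies $\|a\|_2^2\le B/\alpha^2$, since subtracting $\I$ shrinks the diagonal entries. By Lemma~\ref{lem:tails}(d) with $t=g/200$ and $b=\nu g$, and by \eqref{far}, the first probability in \eqref{theta} is at most
\[
2\Big(\frac{800eB}{\nu\alpha^2\beta_S^2K}\Big)^{1/(200\nu)}\le2\Lambda_s^{-1/(200c_0)} .
\]
The noise has parameter $\rho/\alpha$ and is handled as in Lemma~\ref{lem:ball}. So \eqref{raw}, and hence \eqref{eta}, holds with $\eps=R$. Step 1 of the proof of Theorem~\ref{th:s} then gives the same bound on the first iterate as for a start at distance $R$, and Step 2 is unchanged.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

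Write $t=c(1)\ge S^{-1/2}$, $q=S/K$ and $\eta=\Delta/(24\sqrt{\log K})$. Let $\mathcal U$ be the set of dictionaries that are atom-wise within $\eta$ of some
\[
\Psi^{a,b}=(ae_1+be_2,\,e_2,\dots,e_K),\qquad a^2+b^2=1,\quad2\Delta\le b\le a .
\]
We start at $\Psi^{a,b}$ with $b=2\Delta$, whose distance from $\Phi$ is at most $\sqrt2\,b\le3\Delta$. We show that the iterates stay in $\mathcal U$.

Let $\Psi\in\mathcal U$. By Hoeffding's inequality $\|(\Psi-\Psi^{a,b})^\star y\|_\infty\le\Delta t/8$ except with probability $2K^{-7/2}\le q^2$. Also $\P(1,2\in I)\le q^2$. Outside these two events there are two cases.
\begin{itemize}
\item If $|x(2)|\ne t$, the responses of $\Psi^{a,b}$ on $I$ exceed all others in modulus by at least $(1-2^{-1/2})\Delta t>\Delta t/4$. So $h=h^o$.
\item If $|x(2)|=t$, the first response has modulus $bt\ge2\Delta t$. So atom $1$ is selected with sign $\sigma(2)$, in place of the atom with the small coefficient.
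\end{itemize}
Define $h_1^*=h_1^o+\sigma(2)\one\{|x(2)|=t\}$ and $h_k^*=h_k^o$ for $k\ge2$. An atom $k$ is displaced in the second case only if $k\geq 3$ and $2,k\in I$. Hence $\P(h_k\ne h_k^*)\le3q^2$ for all $k$. Moreover
\[
\E(yh_1^*)=\tfrac tK\big[(S-1+\Delta)e_1+(S-1)e_2\big],\qquad\E(yh_k^*)=\tfrac tK(S-1+\Delta)e_k\quad(k\ge2).
\]
All these vectors have norm at least $s_0=\sqrt S/(2K)$. Since $\E\ip zy^2=1/K$ for unit vectors $z$, and $|h_k-h_k^*|\le3$,
\[
\|\E\bar\psi_k-\E(yh_k^*)\|_2\le3\sqrt{3q^2/K}=6\sqrt{3q}\,s_0\le\eta s_0/4 .
\]
Further $\|y\|_2=1$ and $\P(h_k\ne0)\le5q$. By Theorem~\ref{th:tal} and the choice of $N$ we get $\|\bar\psi_k-\E\bar\psi_k\|_2\le\eta s_0/4$ for all $k$, except with probability $\delta$.

By \eqref{normalise} the output is therefore atom-wise within $\eta$ of $\Psi^{a',b'}$, where $b'/a'=\frac{S-1}{S-1+\Delta}\in[\frac45,1]$. Thus $b'\ge0.62$. The output lies in $\mathcal U$, and all its atoms have distance more than $\frac12$ from $\pm e_1$. The claim follows by induction.\qed

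\subsection{Proof of Theorem~\ref{th:r}}\label{app:r}

Put $a=1/50050$, $\omega=\max_k\omega_k$ and $F=\frac SK\sum_k\omega_k^2$. A prime marks the value after one iteration.

\emph{Step 1: one iteration.} We claim that if $\eps=\max_k\|\psi_k-\phi_k\|_2\le R$, then except with probability $\delta$
\begin{align}\label{onestep}
\alpha_k'>0\qquad\mbox{and}\qquad\omega_k'^2\le\omega_k^2-D_k+\frac a4\Big(\frac{\omega^2}S+\teps^2\Big)\qquad\mbox{for all }k .
\end{align}
Fix $k$ and let
\[
v=[Q(\Psi_{I^t})+P(\psi_k)]\,y\,h_k,\qquad v^o=[Q(\Psi_I)+P(\psi_k)]\,y\,h_k^o .
\]
Whenever the last factor is non-zero, the operator in brackets is an orthogonal projection. So both vectors have norm at most $\|y\|_2$. We decompose
\[
\bar\psi_k/s-\phi_k=b_1+b_2+b_3,\qquad b_1=\E v^o/s-\phi_k,\quad b_2=\E(v-v^o)/s,\quad b_3=(\bar\psi_k-\E v)/s .
\]
By Lemma~\ref{lem:geo}(a), $\|b_1\|_2^2\le\omega_k^2-D_k$.

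Let $\kappa\in(0,1)$ be a small absolute constant, to be chosen below. Since $\Lambda\ge K$, both conditions in \eqref{cond} hold. We apply Lemma~\ref{lem:ball} at distance $\max\{\eps,\teps\}$ and use $R\Lambda^{-R/t}\le t$ for $t>0$. This gives
\[
\P(v\ne v^o)\le K\Lambda^{-M}\max\{\eps,\teps\}^2 .
\]
We have $S,B,K\le\Lambda$, and $\sqrt B/s\le\sqrt K\Lambda^2$ by \eqref{scale}. So for $M$ large enough, depending only on $\kappa$,
\begin{align}\label{b2}
\|b_2\|_2\le\frac{2\sqrt{B+1}}s\,\P(v\ne v^o)\le\frac{\kappa(\omega+\teps)}S\qquad\mbox{and}\qquad(B+1)\,\P(v\ne v^o)\le\frac1K .
\end{align}

For $b_3$ we need two second moments. By \eqref{b2}, $\E\|v\|_2^2\le2S/K$. Next let $z$ be a unit vector. Given $I\ni k$, the vector $[Q(\Psi_I)+P(\psi_k)]z$ is fixed and has norm at most one. Hence
\[
\E\ip zv^2\le\frac1K+\frac SK\,\E\Big(\frac{\|\Phi_I\|_{2,2}^2}S+\frac B{K-S}+\rho^2\ \Big|\ k\in I\Big)\le\frac5K,
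\]
where we used \eqref{wellcond}, $\|\Phi_I\|_{2,2}^2\le\min\{1+\delta_I,B\}$ and $S\rho^2\le1$. We apply Theorem~\ref{th:tal} once to $v$ and once to the scalar $\ip{b_1}v$. Take $C_0$ in \eqref{Nr} large, and recall that $Ks\le\sqrt S$ and $\teps\le S^{-1/2}$. Then except with probability $\delta/K$
\[
\|b_3\|_2\le\kappa\teps\qquad\mbox{and}\qquad|\ip{b_1}{b_3}|\le\frac\kappa2\|b_1\|_2\Big(\frac\teps{\sqrt S}+\teps^2\Big)\le\frac{\kappa\,\omega\teps}{\sqrt S}.
\]
Expanding the square gives
\begin{align*}
\|\bar\psi_k/s-\phi_k\|_2^2&\le\omega_k^2-D_k+\frac{2\kappa\omega(\omega+\teps)}S+\frac{2\kappa\omega\teps}{\sqrt S}+\kappa^2\Big(\frac{\omega+\teps}S+\teps\Big)^2\\
&\le\omega_k^2-D_k+C\kappa\Big(\frac{\omega^2}S+\teps^2\Big).
\end{align*}
We choose $\kappa$ such that $C\kappa\le a/4$. Then \eqref{normalise} and a union bound yield \eqref{onestep}.

\emph{Step 2: iterating.} We check along the way that $\omega^2\le R^2/2$, so that Step 1 applies in every iteration. Except with probability $T\delta$ we may therefore assume \eqref{onestep} throughout. Summing it over $k$ and using Lemma~\ref{lem:geo}(b) and $S\teps^2\le1$, we obtain
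\begin{align}\label{rec}
F'\le F-\frac F{50(1+F)}+\frac a2,\qquad\mbox{while}\qquad\omega'^2\le\omega^2+\frac a{2S}.
\end{align}
The first right hand side is increasing in $F$, and $F/(50(1+F))=a$ at $F=10^{-3}$. So $F$ drops by at least $a/2$ per iteration until $F\le10^{-3}$, and it stays below this level afterwards.

Initially $F\le S\eps_0^2$, so this first phase lasts at most $2S\eps_0^2/a$ iterations. By \eqref{rec} we have $\omega^2\le2\eps_0^2\le R^2/2$ throughout the phase and at its end.

Afterwards Lemma~\ref{lem:geo}(c) and \eqref{onestep} give $\omega'^2\le\frac34\omega^2+\frac a4\teps^2$. This preserves $\omega^2\le R^2/2$, and after $n$ further iterations $\omega^2\le(3/4)^n+a\teps^2$. For $n\ge C\log(1/\teps)$ the squared error is thus at most $2\omega^2\le\teps^2$.\qed

\subsection{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

Take $\psi_k=ae_k+b\sum_je_j$, normalised and at distance $\eps_0$ from $e_k$. All atoms have the same $\alpha=a+b$ and $\omega=|b|\sqrt{K-1}$. If $\alpha>0$ and $\omega\le\frac14$, then $|b|S\le\frac14<a/2$, so thresholding always finds the generating support and signs. The update is then the one in Lemma~\ref{lem:geo}(a). By symmetry it preserves the form of the dictionary, and by \eqref{normalise} it keeps $\alpha>0$ and does not increase $\omega$.

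The span of $\Psi_I$ contains $e_k-e_j$ for $j,k\in I$, and hence $e_k-\frac1S\sum_{j\in I}e_j$. Therefore $D_k\le1/S$. The updated vector $\alpha\psi_k+M_k\phi_k$ has norm at least $\alpha$, and its inner product with $\phi_k$ is $\alpha^2+D_k$. Thus $\alpha'\le\alpha+2/S$. The squared error $2-2\alpha$ drops by at most $4/S$ per iteration, and to halve the error it has to drop by $3\eps_0^2/4$.\qed

\section{Probability Estimates \& Technicalities}

We use three standard results. The first is Talagrand's inequality in the form of Bousquet, applied to the linear functionals of norm one.

\begin{theorem}[\cite{bousquet}]\label{th:tal}
Let $v_1,\dots,v_N$ be independent copies of a random vector $v$ with $\|v\|_2\le m_\infty$, $\E\|v\|_2^2\le m_2$ and $\E\ip zv^2\le m_w$ for all unit vectors $z$. For $\ell>0$, except with probability $e^{-\ell}$,
\[
\Big\|\frac1N\sum_nv_n-\E v\Big\|_2\le2\sqrt{\frac{m_2}N}+\sqrt{\frac{2m_w\ell}N}+\frac{3m_\infty\ell}N .
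\]
\end{theorem}

The second is the Berry--Esseen inequality, \cite{shev}. If $W=\sum_iW_i$ is a sum of independent centred variables and has variance $v^2$, then the distribution function of $W/v$ differs from the standard normal one by at most $v^{-3}\sum_i\E|W_i|^3$. A Gaussian summand can be left out of the last sum, because it can be divided into arbitrarily small independent pieces.

The third is negative association of permutations, \cite{jp}. If $(X_i)$ is a uniformly random arrangement of a fixed list of numbers and the $f_i$ are non-negative and non-decreasing, then $\E\prod_if_i(X_i)\le\prod_i\E f_i(X_i)$.

\medskip
We now come to the main lemma. Since exactly $S$ atoms are selected, an atom whose own response is accurate can still be pushed out or pulled in by errors at other atoms. We have to exclude that these errors always hit the same atom. To this end we show that the atoms with large interference are outnumbered by atoms of rank close to $S$ whose moderate interference has the opposite effect. The proof splits the signal at random and exposes the two halves in turn. This device is borrowed from ghost sample symmetrisation, \cite{vc}, and from sprinkling in random graphs. The idea of charging thresholding errors only to the atoms concerned appears in \cite{ps}.

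\begin{lemma}\label{lem:key}
Fix a sequence $c$ with gap $g>0$, put $\tau=g/100$, and let $x$ be as in \eqref{model}. Let $H$ be a fixed $K\times K$ matrix with $|H_{ji}|\,c(1)\le\tau$ for all $i,j$. Let $\zeta$ be a centred Gaussian vector independent of $(p,\sigma)$, and let $w$ be any random vector. Assume that $\theta\in(0,1]$ satisfies
\begin{align}\label{theta}
\P\Big(\Big|\sum_{i\in A}H_{ji}x(i)\Big|>\frac\tau2\ \Big|\ p(A)=J\Big)+\P\Big(|\zeta(j)|>\frac\tau2\Big)\le\theta
\end{align}
for all $j$ and all $A,J\subseteq[K]$ with $|A|=|J|\ge K/4$. Let $h$ be the outcome of thresholding the responses $u=x+Hx+\zeta+w$. Then for every $k$
\[
\P(h_k\ne h_k^o)\le C\theta^{1/3}+\P(\|w\|_\infty>\tau),\qquad\mbox{and}\qquad\P(h\ne h^o)\le K\theta+\P(\|w\|_\infty>\tau).
\]
\end{lemma}

\begin{proof}
Put $\xi=Hx+\zeta$. The choice $A=[K]$ in \eqref{theta} gives $\P(|\xi(j)|>\tau)\le\theta$. If $\|\xi\|_\infty,\|w\|_\infty\le\tau$, then $h=h^o$. This proves the second bound, and also the first if $K\theta^{1/3}\le32$. So we may assume that $m:=\lceil K\theta^{1/3}\rceil$ satisfies $32<m\le K$.

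For a set $G\subseteq[K]$ of $m$ ranks and a sign $\varsigma$ define
\[
X=\{j:|\xi(j)|\ge50\tau\},\qquad Y_{G,\varsigma}=\{j:p(j)\in G,\ \varsigma\,\sigma(j)\xi(j)\ge4\tau\}.
\]
In Steps 1 and 2 we show that
\begin{align}\label{outnumber}
\P(\mathcal B)\le C\theta^{1/3}\qquad\mbox{for the event}\qquad\mathcal B=\{|Y_{G,\varsigma}|<2|X|\}.
\end{align}

\emph{Step 1: a random split.} Let $A$ be a uniformly random subset of $[K]$ and $\zeta'$ a copy of $\zeta$, independent of each other and of everything else. Write $x_A$ for $x$ with the entries outside $A$ set to zero. Then $\xi=\xi_1+\xi_2$, where
\[
\xi_1=Hx_A+\zeta_1,\qquad\xi_2=Hx_{A^c}+\zeta_2,\qquad\zeta_{1,2}=\tfrac12(\zeta\pm\zeta').
\]
The Gaussian vectors $\zeta_1,\zeta_2$ are independent, and each has half the covariance of $\zeta$.

Condition on $(p,\sigma,\zeta)$, take $j\in X$ and put $b=|\xi(j)|\ge50\tau$. We have $\xi_{1,2}(j)=\xi(j)/2\pm W$ with
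\[
W=\frac12\sum_i\epsilon_iH_{ji}x(i)+\frac12\zeta'(j),
\]
where the $\epsilon_i$ are independent random signs. So both halves have modulus at least $b/10\ge5\tau$ unless $0.4b<|W|<0.6b$.

Let $v^2$ be the variance of $W$. If $v^2\le0.08b^2$, the exception has probability at most $\frac12$ by Chebyshev's inequality. Otherwise $v\ge14\tau$, and the Berry--Esseen error is at most $\tau/(2v)\le\frac1{28}$. A standard normal variable $Z$ satisfies $\P(t<|Z|<1.5t)\le te^{-t^2/2}/\sqrt{2\pi}<\frac14$ for all $t>0$. So the exception has probability at most $\frac14+\frac4{28}<\frac12$.

The map $(A,\zeta')\mapsto(A^c,-\zeta')$ preserves the distribution and swaps the two halves. Hence with conditional probability at least $\frac14$ the index $j$ belongs to
\[
X'=\{j\in X\cap A:\ |\xi_1(j)|\ge5\tau,\ |\xi_2(j)|\ge5\tau\}.
\]
As $|X'|\le|X|$, it follows that $|X'|\ge|X|/8$ with conditional probability at least $\frac17$. By Hoeffding's inequality the event
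\[
\mathcal A=\{|A|\ge K/4,\ |p(A)\cap G|\ge m/4\}
\]
fails with conditional probability at most $2e^{-m/8}\le2e^{-4}$. Now $\frac17-2e^{-4}>\frac1{10}$, and $\mathcal B$ is determined by $(p,\sigma,\zeta)$. Therefore
\begin{align}\label{ghost}
\P(\mathcal B)\le10\,\P\big(\mathcal B\cap\mathcal A\cap\{|X'|\ge|X|/8\}\big).
\end{align}

\emph{Step 2: exposing one half.} We now condition instead on $A$, on $(p(i),\sigma(i))_{i\notin A}$ and on $\zeta_2$. This determines $J=p(A)$, the event $\mathcal A$, the vector $\xi_2$ and the set
\[
L=\{j\in A:|\xi_2(j)|\ge5\tau\}.
\]
Conditionally, $p$ is a uniform bijection from $A$ to $J$, the signs on $A$ are uniform, $\zeta_1$ keeps its distribution, and these three are independent. Assume that $\mathcal A$ holds, and let
\[
U=|\{j\in L:|\xi_1(j)|>\tau\}|,\qquad V=|\{j\in L:p(j)\in G,\ \varsigma\,\sigma(j)\xi_2(j)>0\}| .
\]
Clearly $U\ge|X'|$. An index counted by $V$ but not by $U$ lies in $Y_{G,\varsigma}$, so $V\le|Y_{G,\varsigma}|+U$. On the event on the right of \eqref{ghost} the set $X$ is not empty, and therefore
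\[
U\ge1\qquad\mbox{and}\qquad V\le2|X|+U\le17U .
\]

We may assume $L\ne\emptyset$. The conditional mean of $V$ is $\bar V=|L|\,|J\cap G|/(2|A|)\ge|L|m/(8K)$. The indicators that make up $V$ are pairwise non-positively correlated, so its conditional variance is at most $\bar V$. By \eqref{theta} the conditional mean of $U$ is at most $\theta|L|\le\lambda\bar V$, where $\lambda=8\theta^{2/3}$.

If $V\le17U$, then $V\le\bar V/2$ or $U\ge\bar V/34$. By the inequalities of Markov and Chebyshev, the conditional probability of $\{U\ge1,\,V\le17U\}$ is thus at most
\[
\min\{\lambda\bar V,\ 4/\bar V+34\lambda\}\le2\sqrt\lambda+34\lambda\le C\theta^{1/3}.
\]
Together with \eqref{ghost} this proves \eqref{outnumber}.

\emph{Step 3: counting competitors.} We discard the events $\|w\|_\infty>\tau$, $|\xi(k)|>\tau$ and $S-m<p(k)\le S+m$. The last two have total probability at most $\theta+2m/K\le5\theta^{1/3}$. Then $|u(k)-x(k)|\le2\tau$, and two cases remain.

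Suppose $p(k)\le S-m$. Take $G=\{S-m+1,\dots,S\}$ and $\varsigma=-1$, and discard the corresponding event $\mathcal B$. The response $u(k)$ has sign $\sigma(k)$, and $|u(k)|\ge c(p(k))-2\tau$. We count the indices $j\ne k$ with $|u(j)|\ge|u(k)|$.
\begin{itemize}
\item If $j\notin I\cup X$, then $|u(j)|<c(S+1)+51\tau<|u(k)|$. So at most $|X|$ such indices lie outside $I$.
\item If $j\in Y_{G,-1}\setminus X$, then $0<\sigma(j)u(j)\le c(p(j))-3\tau<|u(k)|$. There are at least $|X|$ of these $j$, all in $I\setminus\{k\}$. So at most $S-1-|X|$ such indices lie in $I$.
\end{itemize}
The total is at most $S-1$. Hence $k$ is selected and $h_k=h_k^o$.

Suppose $p(k)>S+m$. Take $G=\{S+1,\dots,S+m\}$ and $\varsigma=+1$, and again discard $\mathcal B$. Now $|u(k)|\le c(p(k))+2\tau$. Each $j\in I\setminus X$ has $|u(j)|>c(S)-51\tau>|u(k)|$. Each $j\in Y_{G,+1}$ has $|u(j)|\ge c(p(j))+3\tau>|u(k)|$. These are at least $(S-|X|)+2|X|\ge S$ distinct indices. Hence $k$ is not selected and $h_k=0=h_k^o$.
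\end{proof}

The next lemma provides the bounds needed for \eqref{theta}. They are of Hoeffding, Bernstein, Kearns--Saul (\cite{ks}) and Bennett type, adapted to the permutation model.

\begin{lemma}\label{lem:tails}
Fix $c$, a vector $a\in\R^K$ and sets $A,J$ with $|A|=|J|\ge K/4$. Let $Z=\sum_{i\in A}a(i)x(i)$ and $t>0$. Then $\frac12\P(|Z|>t\mid p(A)=J)$ is bounded by each of the following:
\begin{enumerate}
\item[(a)] $\exp\big(-t^2/(2\|a\|_\infty^2)\big)$;
\item[(b)] $\exp\big(-\min\{Kt^2/(16\|a\|_2^2),\ t/(2\|a\|_\infty c(1))\}\big)$;
\item[(c)] $\exp\big(-t^2\log(eKc(1)^2)/(24\|a\|_2^2c(1)^2)\big)$;
\item[(d)] $\big(4e\|a\|_2^2/(Ktb)\big)^{t/b}$, for any $b\ge\|a\|_\infty c(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Hoeffding's inequality for the signs. For the other parts we apply Markov's inequality to $e^{\lambda Z}$, conditionally on $p(A)=J$. The function $(\cosh v-1)/v^2$ increases in $|v|$, and $\|c\|_2=1$. So negative association gives
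\[
\E e^{\lambda Z}=\E\prod_{i\in A}\cosh\big(\lambda a(i)c(p(i))\big)\le\prod_i\Big(1+q\big[\cosh(\lambda a(i)c(1))-1\big]\Big),\qquad q=\min\Big\{1,\frac4{Kc(1)^2}\Big\}.
\]
For $b\ge\|a\|_\infty c(1)$ it follows that
\[
\log\E e^{\lambda Z}\le\frac{4\|a\|_2^2}{Kb^2}\big(\cosh(\lambda b)-1\big).
\]
For (b) take $b=\|a\|_\infty c(1)$ and $\lambda=\min\{Kt/(8\|a\|_2^2),1/b\}$, and use $\cosh v-1\le v^2$ for $|v|\le1$. For (d) take $e^{\lambda b}=Ktb/(4\|a\|_2^2)$; the claim is trivial if this number is below $e$.

For (c) let $\ell=\log(e/q)\ge\frac13\log(eKc(1)^2)$. We claim that $1+q(\cosh v-1)\le e^{2v^2/\ell}$ for all $v$. If $|v|\ge\ell/2$, the left hand side is at most $e^{|v|}$. If $|v|\le\ell/2$, then $q(\cosh v-1)\le\frac12v^2e^{1-\ell/2}\le v^2/\ell$. Thus $\log\E e^{\lambda Z}\le2\lambda^2\|a\|_2^2c(1)^2/\ell$, and it remains to optimise $\lambda$.
\end{proof}

\begin{lemma}\label{lem:ball}
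Let $M\ge1$, and let $c_0$ be small enough depending on $M$. Let $\Lambda\ge\Lambda_s$, $R=R(\Lambda)$ and $\eps,\teps\in(0,R]$. Assume \eqref{cond} and $\max_k\|\psi_k-\phi_k\|_2\le\eps$. Then
\[
\max_k\P(h_k\ne h_k^o)\le\eta\qquad\mbox{and}\qquad\P(h\ne h^o)\le K\eta,\qquad\mbox{where}\quad\eta=\Lambda^{-M}\max\{\teps,R\Lambda^{-R/\eps}\}^2 .
\]
\end{lemma}

\begin{proof}
Condition on $c$. Up to a positive factor the responses are $x+Hx+\Psi^\star r$, where $H=\Psi^\star\Phi-\I$. In Lemma~\ref{lem:key} we take $(\zeta,w)=(\Psi^\star r,0)$ for Gaussian noise and $(\zeta,w)=(0,\Psi^\star r)$ otherwise. Whichever term attains the minimum in \eqref{Gamma}, we have $\mu c(1)\le\sqrt{c_0}\,g$. Also $\eps c(1)\le c_0g$. Hence $|H_{ji}|c(1)\le\tau$.

Row $j$ of $H$ is $a_0+a$, with $a_0=\Phi^\star\phi_j-e_j$ and $a=\Phi^\star(\psi_j-\phi_j)$. We split it into at most three parts and apply Lemma~\ref{lem:tails} to each, with $t=g/600$.

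Since $\|a_0\|_\infty\le\mu$ and $\|a_0\|_2^2\le B$, part (a) or (b) bounds the tail for $a_0$ by $2e^{-1/(C\Gamma)}\le2(\teps/\Lambda)^{1/(Cc_0)}$. The same bound holds for $\P(|\zeta(j)|>\tau/2)$. By the second condition in \eqref{cond} it also holds for $\P(\|w\|_\infty>\tau)$, which is at most $2Ke^{-\beta_S^2/(C\rho^2)}$.

We turn to $a$, which satisfies $\|a\|_2^2\le B\eps^2$. If $B_\Lambda=B$, part (c) and \eqref{radius} bound its tail by
\begin{align}\label{heavy}
2\exp\Big(-\frac{\Delta_S^2\log(eK/S_*)}{CB_\Lambda\eps^2}\Big)\le2\Lambda^{-R/(Cc_0\eps)} .
\end{align}
Otherwise the two conditions in \eqref{radius} hold, and we let $D=\{i:a(i)^2>2\mu\eps^2\}$. By Gershgorin's theorem
\[
\|a_D\|_2^2\le(1+\mu|D|)\eps^2\le\eps^2+\tfrac12\|a_D\|_2^2 .
\]
So $\|a_D\|_2^2\le2\eps^2$, and the tail for $a_D$ obeys \eqref{heavy} with $B_\Lambda=1$. By part (b) the tail for $a_{D^c}$ is at most
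\[
2\exp\Big(-\frac1C\min\Big\{\frac{K\beta_S^2}{B\eps^2},\frac{\Delta_S}{\sqrt\mu\,\eps}\Big\}\Big)\le2\Lambda^{-\Delta_S/(C\eps)}\le2\Lambda^{-R/(Cc_0\eps)} .
\]

None of these bounds depends on $c$. So Lemma~\ref{lem:key} gives both claims with $\eta$ replaced by
\begin{align}\label{raw}
C\big(\Lambda^{-M'R/\eps}+(\teps/\Lambda)^{M'}\big),\qquad M'=1/(Cc_0).
\end{align}
Since $\eps\le R$ and $R\ge c_0\Lambda^{-2}$, this is at most $Cc_0^{-2}\Lambda^{6-M'}\max\{\teps,R\Lambda^{-R/\eps}\}^2$. Since $\Lambda\ge e$, it is at most $\eta$ for small $c_0$.
\end{proof}

The last lemma describes the expected oracle update of ITKrM. Recall $D_k$ from \eqref{Dk} and $F=\frac SK\sum_k\omega_k^2$.

\begin{lemma}\label{lem:geo}
Let $M_k=\E(Q(\Psi_I)\mid k\in I)$ and $v^o=[Q(\Psi_I)+P(\psi_k)]\,y\,h_k^o$.
\begin{enumerate}
\item[(a)] For every $\Psi$ we have $\E v^o/s=\alpha_k\psi_k+M_k\phi_k$ and $\|\E v^o/s-\phi_k\|_2^2\le\omega_k^2-D_k$.
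\end{enumerate}
If \eqref{wellcond} holds and $\eps^2=\max_k\|\psi_k-\phi_k\|_2^2\le\frac1{500}$, then moreover:
\begin{enumerate}
\item[(b)] $\frac SK\sum_kD_k\ge\frac F{50(1+F)}$;
\item[(c)] if $F\le10^{-3}$, then $D_k\ge\omega_k^2/3$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $I\ni k$, the mean of $y\sigma(k)$ is $(C_r\gamma_{1,S}/S)\phi_k$. This gives the formula. Let $f=Q(\psi_k)\phi_k=\phi_k-\alpha_k\psi_k$, a vector of norm $\omega_k$. Since $M_k\psi_k=0$, we have $\phi_k-\E v^o/s=(\I-M_k)f$ and $D_k=\ip f{M_kf}$. Since $0\preceq M_k\preceq\I$,
\[
\|(\I-M_k)f\|_2^2\le\ip f{(\I-M_k)f}=\omega_k^2-D_k .
\]

For the other two parts let $\mathcal G_k$ be the event that
\[
k\in I,\qquad\delta_I\le\tfrac14,\qquad\|\Phi_I^\star z_k\|_2\le\tfrac14,\qquad\sum_{j\in I\setminus\{k\}}\omega_j^2\le4F .
\]
Given $k\in I$, every other index lies in $I$ with probability at most $S/K$. As $z_k\perp\phi_k$, the conditional mean of $\|\Phi_I^\star z_k\|_2^2$ is at most $SB/K\le\frac1{98}$. The conditional mean of the last sum is at most $F$. So by Markov's inequality
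\[
\P(\mathcal G_k\mid k\in I)\ge1-\tfrac1{96}-\tfrac{16}{98}-\tfrac14\ge\tfrac12 .
\]
On $\mathcal G_k$ we have $\|\Psi_I-\Phi_I\|_F^2\le\eps^2+8F$.

(b) Let $\delta_I\le\frac14$. Then $\Phi_I\Phi_I^\star\succeq\frac34P(\Phi_I)$, and the rank of $\Psi_I$ is at most $S$, the rank of $\Phi_I$. Therefore
\[
\sum_{k\in I}\|Q(\Psi_I)\phi_k\|_2^2\ge\tfrac34\tr\big(Q(\Psi_I)P(\Phi_I)\big)\ge\tfrac34\tr\big(Q(\Phi_I)P(\Psi_I)\big)\ge\frac34\sum_{k\in I}\frac{\|Q(\Phi_I)\psi_k\|_2^2}{\|\Psi_I\|_{2,2}^2}.
\]
On $\mathcal G_k$ we have $\|\Psi_I\|_{2,2}^2\le\frac52+2\eps^2+16F\le16(1+F)$ and
\[
\|Q(\Phi_I)\psi_k\|_2^2=\omega_k^2\big(1-\|P(\Phi_I)z_k\|_2^2\big)\ge\tfrac{11}{12}\omega_k^2 .
\]
So for every $I$,
\[
\sum_{k\in I}\|Q(\Psi_I)\phi_k\|_2^2\ge\frac{11}{256(1+F)}\sum_k\omega_k^2\,\one(\mathcal G_k).
\]
The left hand side has expectation $\frac SK\sum_kD_k$. Since $\P(\mathcal G_k)\ge S/(2K)$ and $\frac{11}{512}>\frac1{50}$, the claim follows.

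(c) On $\mathcal G_k$ we now have $\|\Psi_I-\Phi_I\|_{2,2}\le0.1$. Hence the smallest singular value of $\Psi_I$ is at least $\sqrt{3/4}-0.1\ge0.7$, and $\|\Psi_I^\star z_k\|_2\le0.35$. This gives $\|P(\Psi_I)z_k\|_2\le\frac12$. From $Q(\Psi_I)\psi_k=0$ we get $\alpha_kQ(\Psi_I)\phi_k=-\omega_kQ(\Psi_I)z_k$. So $\|Q(\Psi_I)\phi_k\|_2^2\ge\frac34\omega_k^2$ on $\mathcal G_k$, and $D_k\ge\frac38\omega_k^2$.
\end{proof}

\end{document}
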